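\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\dn}{^{\downarrow}}
\allowdisplaybreaks

\title{The Price of a Common Aggregation in\\ Dimension Reduction on the Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability distribution on $n$ symbols can be reduced to dimension $m$ by grouping the symbols into $m$ classes. Bruno showed that a greedy grouping is within one bit of the best one in Kullback--Leibler divergence. We determine how much of this guarantee survives when one grouping must serve a dataset of $k\ge2$ distributions. For distributions that rank the symbols in the same order, we find the worst-case loss up to an absolute additive constant, for all $n$, $m$ and $k$, and we give a fast algorithm that attains it. For fixed $k$ and the worst $m$, the loss is $(1-1/k)^k\log(n/\log n)+O(\log k)$ bits. For a grouping that depends on the ranking alone, and the worst $m$, it is $\frac1e\log n-\log\log n+O(1)$ bits. For arbitrary rankings, with empty classes allowed, we find the worst-case loss up to $O(\log\log n)$. All the lower bounds are unconditional.
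\end{abstract}

\section{Introduction}

Dimension reduction is usually performed by one map, applied to every point of a dataset. When the points are probability distributions on $n$ symbols, the simplest such map is an \emph{aggregation}: the symbols are grouped into $m<n$ classes, and the probabilities in each class are added. There are good reasons to use the same classes throughout the dataset. The reduced distributions then share an alphabet, and a symbol can be reduced without knowing which distribution produced it.

The search for a good aggregation of \emph{one} distribution has been studied under several criteria. In \cite{V}, Vidyasagar considers a metric based on minimum entropy couplings and obtains an approximation algorithm from bin packing. In \cite{CGV}, Cicalese, Gargano and Vaccaro approximate the best aggregation under this distance within $0.0861$ bits. In \cite{BV}, Bruno and Vaccaro study contiguous aggregations under an entropy constraint. Our starting point is \cite{Br}, where Bruno measures closeness by the Kullback--Leibler divergence, proves strong NP-hardness, and gives a greedy algorithm with additive error less than one bit. That paper is motivated by datasets of distributions, but its algorithm chooses the classes for a single one.

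Maps that serve many distributions have been studied with other objectives. In \cite{AKMV}, Abdullah et al.\ ask that pairwise distances be preserved. In \cite{RAE}, Ryabko, Astola and Egiazarian group the letters of a source with ordered probabilities so as to keep the coding redundancy small. In \cite{LSV}, Liu, Sidney and van Vliet show that the order of the job sizes suffices to approximate the makespan on identical machines within a constant factor. Closest to our analysis are the results of Rissanen \cite{Ri} and Ryabko \cite{Ry}, according to which one code serves all non-increasing distributions on $m$ symbols with redundancy about $\log\log m$. In the present problem the common object occupies the other argument of the divergence, and the loss is much larger.

In this paper, we ask how far the guarantee of \cite{Br} extends to a common aggregation of $k$ distributions. We are not aware of earlier bounds for this question. The guarantee fails already for $k=2$, even when the two distributions rank the symbols identically. Informally, let both have almost all their mass in a flat tail. Let the first have one heavy symbol and the second $\sqrt n$ equally heavy symbols, and take $m=\sqrt n$. The first wants the tail in one class, whereas the second wants it spread evenly. If a fraction $\theta$ of the tail goes to one class and the rest is spread, they lose about $\frac{1-\theta}2\log n$ and $\frac\theta2\log n$ bits, respectively.

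We determine the worst-case loss $\Gamma_k(n,m)$ of equally ranked datasets up to an absolute additive constant. For $m=n^a$, with $0<a<1$ fixed, and for the worst $m$, the formula gives the following leading terms. Here $k=\infty$ means that one map must serve all distributions with the given ranking.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
 & limit of $\Gamma_k(n,m)/\log n$\\ \hline
$k=2$, $m=n^a$ & $a(1-a)$ for $a\le\frac12$; \quad $\frac14$ for $\frac12\le a\le\frac34$; \quad $1-a$ for $a\ge\frac34$\\
$k=\infty$, $m=n^a$ & $(1-a)\min\{1,\ln\frac1{1-a}\}$\\
fixed $k$, worst $m$ & $(1-1/k)^k$\\
$k=\infty$, worst $m$ & $1/e$
\end{tabular}
\end{center}
For arbitrary rankings, with empty classes allowed, the loss at the worst $m$ is
\begin{equation}\label{eq:intro}
\min\Bigl\{\tfrac12\log n,\ \max\bigl\{(1-1/k)^k\log n,\ \log k\bigr\}\Bigr\}+O(\log\log n).
\end{equation}
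Thus, disagreement among the rankings affects the leading term of this maximum only when the dataset has more than about $n^{1/e}$ members.

Section \ref{sec:2} defines the problem and states the formula. Section \ref{sec:3} proves the lower bound, and Section \ref{sec:4} gives a matching algorithm. Section \ref{sec:5} treats arbitrary rankings. Section \ref{sec:6} shows that the constants $(1-1/k)^k$ are special to order $1$ among the R\'enyi divergences.

\section{Statement of the Problem and Mathematical Preliminaries}\label{sec:2}

Throughout, $2\le m<n$, $\log$ is in base $2$, $\log^+x=\max\{0,\log x\}$, and $H$ is the Shannon entropy. Constants in asymptotic notation are absolute unless a subscript is shown. We write $[n]=\{1,\dots,n\}$, $\Un_s$ for the uniform distribution on $[s]$, and $\mathbf 1_x$ for the point mass at $x$. For a non-negative vector $a$, let $|a|$ be the sum of its entries and $a\dn$ its non-increasing rearrangement. If $a$ has length $m$, and $b$ is positive and has length at least $m$, let
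\[
D(a\Vert b)=\sum_{j=1}^m a_j\log\frac{a_j}{b_j}.
\]
Let $\cP_n$ be the set of strictly positive, non-increasing distributions on $[n]$. A map $f:[n]\to[m]$ sends a distribution $p$ to the distribution $f(p)$ given by $f(p)_j=\sum_{x:f(x)=j}p_x$. As in \cite{Br}, for $p\in\cP_n$ we let $OPT(p)$ be the minimum of $D(f(p)\dn\Vert p)$ over all onto maps $f$. The \emph{regret} of an arbitrary map $f$ on a strictly positive distribution $p$ is
\[
\reg(f,p)=D(f(p)\dn\Vert p\dn)-OPT(p\dn).
\]

\begin{Problem}\label{prob}
For $k\ge2$, determine
\[
\Gamma_k(n,m)=\sup_{p^1,\dots,p^k\in\cP_n}\ \min_{f:[n]\to[m]}\ \max_{i}\ \reg(f,p^i),
\qquad
\Gamma_\infty(n,m)=\min_{f:[n]\to[m]}\ \sup_{p\in\cP_n}\ \reg(f,p).
\]
Determine also $\Gamma^*_k(n,m)$, defined as $\Gamma_k(n,m)$ but with the supremum taken over all strictly positive distributions on $[n]$.
\end{Problem}

To state the answer for $2\le k\le\infty$, put
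\[
A=\log m,\qquad R=\log\frac nm,\qquad B=\log\frac n{\log m},\qquad \kappa=\min\{k,\lfloor A\rfloor+1\}.
\]
For an integer $r\ge2$ and $0<\zeta\le1$, define
\[
g_r(\zeta)=(r-1)\,\zeta\,\bigl(1-\zeta^{1/(r-1)}\bigr),\qquad z_r=(1-1/r)^{r-1},\qquad \gamma_r=g_r(z_r)=(1-1/r)^r .
\]
Finally, let $h(\zeta)=Bg_\kappa(\zeta)-(1-\zeta)\log\kappa$ and
\[
z=\max\{1-A/B,\ z_\kappa\},\qquad V=h(z),\qquad W=R-\log(1+R).
\]
Theorems \ref{th:lower} and \ref{th:upper} together prove that
\begin{equation}\label{eq:main}
\boxed{\ \Gamma_k(n,m)=\min\{V,W\}+O(1).\ }
\end{equation}
The formula remains true if $f$ is required to be onto, since the algorithm of Section \ref{sec:4} returns an onto map.

For $p\in\cP_n$, let $S=\sum_{j\le m}p_j$, $\tau=1-S$ and $w=(p_1,\dots,p_m)/S$. The distribution $w$ is called $lb(p)$ in \cite{Br}. For an unsorted $p$, the symbols $S,\tau,w$ refer to $p\dn$; for $p^i$ we write $S_i,\tau_i,w^i$. We have $D(q\Vert p)=D(q\Vert w)+\log(1/S)$ for every distribution $q$ on $[m]$, and it is shown in \cite{Br} that
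\begin{equation}\label{eq:bruno}
\log(1/S)\le OPT(p)<\log(1/S)+1.
\end{equation}
(The upper bound also follows from Lemma \ref{lem:round} below, with $\sigma=w$.) Hence the quantity $\Delta(f,p)=D(f(p)\dn\Vert w)\ge0$ satisfies
\begin{equation}\label{eq:delta}
\Delta(f,p)-1<\reg(f,p)\le\Delta(f,p).
\end{equation}
We use three further facts. For distributions $q,q'$ on $[m]$,
\begin{align}
w_j&\ge \tau/(Sn)\quad\text{for all }j\in[m],\label{eq:floor}\\
D(q\dn\Vert w)&\le D(q\Vert w),\label{eq:sort}\\
D(Sq'+\tau q\Vert w)&\ge\tau D(q\Vert w)-1.\label{eq:mix}
\end{align}
The first holds because $p_m\ge\tau/(n-m)$. The second is the rearrangement inequality. The third follows from $H(Sq'+\tau q)\le SH(q')+\tau H(q)+1$ and $D(q'\Vert w)\ge0$.

Before turning to the lower bound, we collect the properties of $h$ that we need. Differentiation gives
\[
g_r'(\zeta)=r-1-r\zeta^{1/(r-1)},\qquad g_r''(\zeta)\le-1\quad\text{on }(0,1].
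\]
So $g_r$ is maximized at $z_r\in(1/e,1/2]$. Also $\zeta(1-\zeta)\le g_r(\zeta)\le1-\zeta$, by Bernoulli's inequality and by concavity. We shall often use $B\ge A-\log A\ge A/3$ and $\kappa\le A+1$, which imply $(\log\kappa)^2/B=O(1)$.

\begin{Lemma}\label{lem:h}
The following hold.
\begin{enumerate}
\item[(a)] $A/20-O(1)\le V\le A$.
\item[(b)] For $0<\zeta\le1$, we have $h(\zeta)\le h(z_\kappa)+O(1)$. If moreover $\zeta\ge1-A/B$, then $h(\zeta)\le V+O(1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $B(1-z)=\min\{A,B(1-z_\kappa)\}\in[A/6,A]$ and $z\ge1/3$. Therefore $A/18\le Bg_\kappa(z)\le A$, which gives (a).

For (b), take $\zeta_0=z_\kappa$ in the first claim and $\zeta_0=z$ in the second. In both cases $g'_\kappa(\zeta_0)(\zeta-\zeta_0)\le0$. By Taylor's theorem,
\[
h(\zeta)-h(\zeta_0)\le-\frac B2(\zeta-\zeta_0)^2+(\zeta-\zeta_0)\log\kappa\le\frac{(\log\kappa)^2}{2B}=O(1).\qedhere
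\]
\end{proof}

\section{Lower Bound}\label{sec:3}

In this section, we construct datasets on which every map has large regret. Each distribution takes only two values, and the logarithms of the ratios between the two values form a geometric progression. A map distributes the flat tails of all these distributions in the same way, so one distribution $\sigma$ on $[m]$ has to be close to all the $w^i$. We rule this out with a weighted geometric mean, the device that underlies the multivariate Chernoff divergence (see \cite{MNW}).

\begin{Lemma}\label{lem:hard}
Let $t\ge2$ and $b=\log(n/t)$. Let $r\ge2$ be an integer, $0<u<1$, $\zeta=u^{r-1}$ and $\epsilon=(\log r)/b$. Suppose that
\begin{equation}\label{eq:hyp}
b\ge A,\qquad (1-\zeta)b\le A,\qquad (r-1)(1-u)\le1-\epsilon,
\end{equation}
and put $X=bg_r(\zeta)-(1-\zeta)\log r$ and $M=\min\{X,b-A\}$. Then there exist $p^1,\dots,p^r\in\cP_n$ and a probability vector $\pi$ such that, for every $f:[n]\to[m]$,
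\[
\sum_{l=1}^r\pi_l\reg(f,p^l)\ge M-\frac{2M}t-5.
\]
\end{Lemma}

\begin{proof}
Let $y_l=bu^{l-1}$ and $c_l=b-y_l$, so that $0=c_1<\dots<c_r\le A$. For $x\in[n]$, define
\[
v^l_x=\begin{cases}2^{-c_l}&\text{if }x\le2^{c_l},\\ 2^{-b}&\text{otherwise},\end{cases}
\qquad p^l=\frac{v^l}{|v^l|}\in\cP_n.
\]
We have $|v^l|\ge n2^{-b}=t$. Since $2^{c_l}\le m\le2^b$, the sum $\sum_{x\le m}v^l_x$ lies in $[1/2,2]$. Consequently,
\begin{equation}\label{eq:norm}
\tau_l\ge1-2/t,\qquad w^l_x\le2v^l_x\quad\text{for }x\in[m].
\end{equation}

Fix $f$. Let $\beta$ be the image under $f$ of the uniform distribution on $\{m+1,\dots,n\}$, and let $\sigma=\beta\dn$. Each $p^l$ is constant on that set. Hence $f(p^l)\dn=S_lq'+\tau_lq$, where $q'$ is a distribution and $q$ is a permutation of $\beta$. By \eqref{eq:delta}, \eqref{eq:mix}, \eqref{eq:sort} and \eqref{eq:norm},
\begin{equation}\label{eq:tosigma}
\reg(f,p^l)\ge\tau_lD(\sigma\Vert w^l)-2\ge\Bigl(1-\frac2t\Bigr)\bigl(D(\sigma\Vert v^l)-1\bigr)-2.
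\end{equation}

Choose the weights
\[
\pi_1=1-u+\epsilon,\qquad \pi_l=1-u\quad(1<l<r),\qquad \pi_r=1-(r-1)(1-u)-\epsilon.
\]
They sum to $1$, and they are non-negative by \eqref{eq:hyp}. For $x\in[m]$, put $G_x=\prod_l(v^l_x)^{\pi_l}$. By Jensen's inequality,
\begin{equation}\label{eq:geo}
\sum_l\pi_lD(\sigma\Vert v^l)=D(\sigma\Vert G)\ge-\log|G|.
\end{equation}

It remains to bound $|G|$. Let $I_1=\{1\}$ and $I_l=\{x:2^{c_{l-1}}<x\le2^{c_l}\}$ for $l\ge2$. For $x\in I_l$ we have $\log G_x=-b+\sum_{i\ge l}\pi_iy_i$, and $I_l$ has at most $2^{b-y_l}$ elements. Thus
\[
\sum_{x\in I_l}G_x\le2^{-d_l},\qquad\text{where } d_l=y_l-\sum_{i\ge l}\pi_iy_i.
\]
Since $(1-u)y_i=y_i-y_{i+1}$, the last sum telescopes. For $l\ge2$ we obtain
\[
d_l=(1-\pi_r)y_r=\zeta b\bigl((r-1)(1-u)+\epsilon\bigr)=X+\log r,
\]
while $d_1=X+\log r-\epsilon b=X$. Every remaining $x\in[m]$ has $G_x=2^{-b}$. Therefore
\[
|G|\le2^{-X}+\frac{r-1}r\,2^{-X}+2^{A-b}\le3\cdot2^{-M}.
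\]
By \eqref{eq:tosigma} and \eqref{eq:geo}, the weighted regret is at least $(1-2/t)(M-3)-2$, and the lemma follows.
\end{proof}

\begin{Theorem}\label{th:lower}
For all $2\le m<n$ and $2\le k\le\infty$, we have $\Gamma_k(n,m)\ge\min\{V,W\}-O(1)$.
\end{Theorem}

\begin{proof}
Regrets exceed $-1$, and $\min\{V,W\}\le\min\{A,R\}$. We may therefore assume that $A$ and $R$ are larger than a suitable absolute constant.

Suppose first that $R\ge A/8$. We apply Lemma \ref{lem:hard} with $t=A$ and $r=\kappa$, so that $b=B$ and $\epsilon=(\log\kappa)/B<1$. Here
\[
b-A=R-\log A\ge W-3\ge0.
\]
Put $K=\kappa-1$ and
\[
u=\max\Bigl\{z^{1/K},\ 1-\frac{1-\epsilon}K\Bigr\}.
\]
Then $\zeta\ge z\ge1-A/B$, and all the conditions in \eqref{eq:hyp} hold. If $\zeta=z$, then $X=V$. If $\zeta>z$, then $u=1-(1-\epsilon)/K$, and $z^{1/K}\ge1-1/\kappa$ gives
\[
\zeta-z\le K(u-z^{1/K})\le\epsilon,\qquad g_\kappa'(\zeta)=-1+\frac\kappa K(1-\epsilon)\ge-\epsilon.
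\]
By concavity, $g_\kappa(\zeta)\ge g_\kappa(z)-\epsilon^2$. Hence $X\ge V-B\epsilon^2=V-O(1)$. In either case $M\le X\le(1-\zeta)B\le A=t$. So the lemma gives $\Gamma_k\ge M-7\ge\min\{V,W\}-O(1)$.

Suppose now that $R<A/8$. Take $t=1+R$, $r=2$ and $u=1/2$. Then $b=A+W\in[A,9A/8]$, and \eqref{eq:hyp} holds. Moreover, $X=b/4-1/2\ge A/8>W$. Thus $M=W\le t$, and $\Gamma_k\ge W-7$.
\end{proof}

The proof uses only that $p\mapsto f(p)$ is linear and sends distributions to distributions. The theorem therefore holds also when $f$ may be any stochastic matrix. Since the weights $\pi$ do not depend on $f$, it holds for the expected regret of a random map as well.

\section{Approximation}\label{sec:4}

In this section, we match Theorem \ref{th:lower}. The algorithm puts the $m$ most probable symbols in distinct classes and deals out the others in proportions given by a distribution $\sigma$ on $[m]$. The dealing is Adams's method of apportionment \cite{BY}. Rounding that uses only the order of the items is a standard idea in scheduling; see \cite{ST}. The main work lies in the choice of $\sigma$.

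\begin{algorithm}[ht]
\caption{CommonAggregation}
1. If $W\le V$, let $\sigma=\Un_m$; otherwise, let $\sigma$ be the distribution of Lemma \ref{lem:sigma}.\\
2. For each $j\in[m]$, set $f(j)=j$ and $N_j=0$.\\
3. For $s=1,\dots,n-m$:\\
\qquad among the $j$ with $\sigma_j>0$, choose one that minimizes $N_j/\sigma_j$;\\
\qquad set $f(m+s)=j$ and increase $N_j$ by $1$.\\
4. Output $f$.
\end{algorithm}

\begin{Lemma}\label{lem:round}
For any distribution $\sigma$ on $[m]$, steps 2 and 3 produce an onto map $f$ such that, for every $p\in\cP_n$,
\begin{equation}\label{eq:load}
p_j\le f(p)_j\le2p_j+\tau\sigma_j\qquad\text{for all }j\in[m],
\end{equation}
and $\Delta(f,p)<\tau D(\sigma\Vert w)+1$.
\end{Lemma}

\begin{proof}
Let $N_j(s)$ be the value of $N_j$ after $s$ iterations. Before iteration $s$ the counters sum to $s-1$, so the chosen $j$ has $N_j\le(s-1)\sigma_j$. By induction, $N_j(s)\le s\sigma_j+1$ for all $j$ and $s$. With $q=f(p)$ and $p_{n+1}=0$, summation by parts gives
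\begin{equation}\label{eq:abel}
q_j-p_j=\sum_{s=1}^{n-m}(p_{m+s}-p_{m+s+1})N_j(s)\le\tau\sigma_j+p_{m+1}.
\end{equation}
This proves \eqref{eq:load}.

Let $\bar q=Sw+\tau\sigma$ and $\xi_j=\bar q_j/p_j$. By \eqref{eq:load}, $1\le q_j/p_j\le\xi_j+1$. The function $\phi(x)=x\log(x/e)$ has derivative $\log x$, and hence
\[
\phi(q_j/p_j)\le\phi(\xi_j+1)\le\phi(\xi_j)+\log(\xi_j+1).
\]
We multiply by $p_j$ and sum over $j\le m$. Using $|q|=|\bar q|=1$ and Jensen's inequality, we get
\[
D(q\Vert p)\le D(\bar q\Vert p)+S\log(1+1/S)<D(\bar q\Vert p)+1.
\]
Subtracting $\log(1/S)$ gives $D(q\Vert w)<D(\bar q\Vert w)+1$. By convexity $D(\bar q\Vert w)\le\tau D(\sigma\Vert w)$, and \eqref{eq:sort} completes the proof.
\end{proof}

We first choose $\sigma$ for two-valued vectors. For $c\in\{0,\dots,\lfloor A\rfloor\}$ and $x\in[m]$, let
\[
\omega^c_x=\begin{cases}\max\{2^{-c},2^{-B}\}&\text{if }x\le2^c,\\2^{-B}&\text{otherwise}.\end{cases}
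\]

\begin{Lemma}\label{lem:scales}
For every non-empty set $C\subseteq\{0,\dots,\lfloor A\rfloor\}$ with at most $\kappa$ elements, there is a distribution $\sigma^C$ on $[m]$ such that $D(\sigma^C\Vert\omega^c)\le V+O(1)$ for all $c\in C$.
\end{Lemma}

\begin{proof}
Let $C=\{c_1<\dots<c_r\}$ and $y_l=B-c_l$.

If $y_r\le B/8$, take $\sigma^C=\Un_{2^{c_r}}$. All the divergences are then at most $y_r\le B/8$. In this case $A\ge7B/8$, so $z=z_\kappa$ and $V\ge B/4-\log(3B+1)\ge B/8-O(1)$, as required.

Assume from now on that $y_r>B/8$. Let $I_1=[2^{c_1}]$ and $I_l=[2^{c_l}]\setminus[2^{c_{l-1}}]$ for $l\ge2$. Define $\sigma^C$ by spreading mass $s_l$ uniformly over $I_l$, where
\[
s_1=\frac{y_r}{y_1},\qquad s_l=\frac{y_r}{y_l}-\frac{y_r}{y_{l-1}}\quad(2\le l\le r).
\]
The set $[2^{c_i}]$ receives mass $y_r/y_i$. Therefore, for every $i$,
\[
\sum_x\sigma^C_x\log\frac1{\omega^{c_i}_x}\le\frac{y_r}{y_i}c_i+\Bigl(1-\frac{y_r}{y_i}\Bigr)B=B-y_r.
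\]
Since $I_l$ has at least $2^{c_l-1}$ elements, $H(\sigma^C)\ge H(s)+\sum_ls_lc_l-1$. It follows that
\begin{equation}\label{eq:equal}
D(\sigma^C\Vert\omega^{c_i})\le1-H(s)+\sum_{l=1}^rs_ly_l-y_r=1-H(s)+y_r\sum_{l=2}^r\Bigl(1-\frac{y_l}{y_{l-1}}\Bigr).
\end{equation}

If the $y_l$ are far from a geometric progression of length $\kappa$, the entropy $H(s)$ may be small. We show that the last sum in \eqref{eq:equal} then decreases enough to compensate. Put $K=\kappa-1$ and $\zeta=s_1$. As $y_1\le B$, we have
\[
y_r\le\zeta B,\qquad \zeta>1/8,\qquad \zeta\ge1-A/B.
\]
Let $\eta_l=\ln(y_{l-1}/y_l)$ for $2\le l\le r$, and set $\eta_l=s_l=0$ for $r<l\le\kappa$. The $K$ numbers $\eta_2,\dots,\eta_\kappa$ are non-negative and sum to $\ln(1/\zeta)<\ln8$. Let $\bar\eta$ be their mean, and let $Q=\sum_l(\eta_l-\bar\eta)^2$.

On $[0,\ln8]$, the second derivative of $1-e^{-\eta}$ is at most $-1/8$. Expanding at $\bar\eta$, we obtain
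\begin{equation}\label{eq:gain}
y_r\sum_{l=2}^\kappa(1-e^{-\eta_l})\le\zeta B\Bigl(K(1-\zeta^{1/K})-\frac Q{16}\Bigr)\le Bg_\kappa(\zeta)-\frac{BQ}{128}.
\end{equation}
Next, $s_l\le1-e^{-\eta_l}\le\eta_l$ for $l\ge2$. Using $\log x\le9+x/512$ and $K\le A\le3B$, we find
\[
\sum_{l=2}^\kappa s_l\log(Ks_l)\le9+\frac K{512}\sum_{l=2}^\kappa\eta_l^2=9+\frac{KQ+(\ln\zeta)^2}{512}\le10+\frac{BQ}{128}.
\]
Since $\sum_{l\ge2}s_l=1-\zeta$ and $\log K\ge\log\kappa-1$, this gives
\begin{equation}\label{eq:entropy}
H(s)\ge\sum_{l=2}^\kappa s_l\log\frac1{s_l}\ge(1-\zeta)\log\kappa-11-\frac{BQ}{128}.
\end{equation}
When \eqref{eq:gain} and \eqref{eq:entropy} are substituted in \eqref{eq:equal}, the terms in $Q$ cancel. We obtain $D(\sigma^C\Vert\omega^{c_i})\le h(\zeta)+12$, and Lemma \ref{lem:h}(b) applies.
\end{proof}

To pass to general datasets, we use the fact, familiar from the coding of ordered sources \cite{Ri,Ry}, that a non-increasing distribution is a mixture of the distributions $\Un_j$.

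\begin{Lemma}\label{lem:sigma}
For any $p^1,\dots,p^k\in\cP_n$, there is a distribution $\sigma$ on $[m]$ such that, for every $i$,
\[
D(\sigma\Vert w^i)\le V+\log^+\frac{AS_i}{\tau_i}+O(1).
\]
If $k>A$, in particular if $k=\infty$, a single $\sigma$ satisfies this bound for all $p\in\cP_n$.
\end{Lemma}

\begin{proof}
With $w^i_{m+1}=0$, we have $w^i=\sum_{j\le m}j(w^i_j-w^i_{j+1})\Un_j$. Draw independent indices $J_1,\dots,J_k$, with $\Pr\{J_i=j\}=j(w^i_j-w^i_{j+1})$, and let $c(i)=\lfloor\log J_i\rfloor$. Componentwise, $\omega^{c(i)}\le2\Un_{J_i}+2^{-B}$. By \eqref{eq:floor}, $2^{-B}=A/n\le(AS_i/\tau_i)w^i_x$ for all $x\in[m]$. Thus
\begin{equation}\label{eq:dom}
\mathbb E\,\omega^{c(i)}\le3\max\{1,AS_i/\tau_i\}\,w^i.
\end{equation}
The random set $C=\{c(1),\dots,c(k)\}$ has at most $\kappa$ elements. Let $\sigma=\mathbb E\,\sigma^C$. By the joint convexity of $D$ and Lemma \ref{lem:scales},
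\[
D\bigl(\sigma\,\big\Vert\,\mathbb E\,\omega^{c(i)}\bigr)\le\mathbb E\,D(\sigma^C\Vert\omega^{c(i)})\le V+O(1).
\]
Together with \eqref{eq:dom}, this proves the first claim. If $k>A$, then $\kappa=\lfloor A\rfloor+1$. The same argument then works with the fixed set $C=\{0,\dots,\lfloor A\rfloor\}$.
\end{proof}

There are at most $2m$ possible sets $C$, and their probabilities can be updated in $O(m\log m)$ operations for each new $i$. Each $\sigma^C$ is constant on $O(\log m)$ fixed dyadic intervals. With a heap for step 3, CommonAggregation therefore uses $O((km+n)\log m)$ operations on real numbers. For $k>A$ it need not read the data, and it uses $O(n\log m)$ operations.

We can now prove the upper bound in \eqref{eq:main}.

\begin{Theorem}\label{th:upper}
For all $2\le m<n$, $2\le k<\infty$ and $p^1,\dots,p^k\in\cP_n$, CommonAggregation returns an onto map $f$ with
\[
\reg(f,p^i)\le\min\{V,W\}+O(1)\qquad\text{for every }i.
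\]
If $k>A$, in particular if $k=\infty$, it returns a map that satisfies this bound for all $p\in\cP_n$.
\end{Theorem}

\begin{proof}
Let $p$ be a member of the dataset. If $\sigma=\Un_m$, then \eqref{eq:floor} gives $D(\sigma\Vert w)\le R+\log(S/\tau)$. In both branches of step 1 we therefore have
\[
D(\sigma\Vert w)\le Y+\log^+\frac{tS}\tau+O(1),
\]
where $(Y,t)=(W,1+R)$ in the first branch and $(Y,t)=(V,A)$ in the second. In both, $Y=\min\{V,W\}$ and $t/20\le Y+O(1)$; for the second branch this is Lemma \ref{lem:h}(a). Since $\log^+x\le\log20+x/20$, Lemma \ref{lem:round} yields
\[
\reg(f,p)\le\tau Y+\frac{St}{20}+O(1)\le\tau Y+SY+O(1)=Y+O(1).\qedhere
\]
\end{proof}

By \eqref{eq:main} and Lemma \ref{lem:h}(a), for every $k\ge2$ the worst-case regret stays bounded exactly when $\min\{m,n/m\}$ does. Its maximum over $m$ is as follows.

\begin{Corollary}\label{cor:max}
Let $2\le k\le\infty$ and $r=\min\{k,\lceil\log n\rceil\}$. Then
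\[
\max_{2\le m<n}\Gamma_k(n,m)=\gamma_r\log\frac n{\log n}-(1-\gamma_r)\log r+O(1).
\]
In particular, $\max_m\Gamma_\infty(n,m)=\frac1e\log n-\log\log n+O(1)$.
\end{Corollary}

\begin{proof}
We may assume that $L=\log n$ is large. The claimed main term equals
\[
T=\gamma_rL-\log L+(1-\gamma_r)\log(L/r).
\]
Recall that $\gamma_r$ increases from $1/4$ and that $1/e-\gamma_r=\Theta(1/r)$. This gives the second claim from the first. It also shows that $T\le L/e-\log L+O(1)$.

If $A<L/8$, then $V\le L/8\le T+O(1)$. If $A\ge L/8$, then $B=L-\log L+O(1)$, and $\kappa$ and $r$ are either equal or both $\Theta(L)$. Since $0\le z_\kappa-\gamma_\kappa\le1/\kappa$, it follows that $h(z_\kappa)=T+O(1)$. By Lemma \ref{lem:h}(b), $V\le T+O(1)$ in this case too.

Conversely, take $m=\lceil n^{1-1/e}\rceil$. Then $1-A/B\le1/e<z_\kappa$, so $V=h(z_\kappa)=T+O(1)$. Also $W=L/e-\log L+O(1)\ge T-O(1)$. The result follows from \eqref{eq:main}.
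\end{proof}

\section{Arbitrary Rankings}\label{sec:5}

In this section, we determine $\Gamma^*_k$ for finite $k$. It matters here that $f$ may leave classes empty. We write $L=\log n$. We begin with the upper bound, whose main step is a randomized rounding in the manner of Raghavan and Thompson \cite{RT}.

\begin{Lemma}\label{lem:arbup}
$\Gamma^*_k(n,m)\le\min\{A,\,R,\,\max\{V,\log k\}\}+O(\log\log n)$.
\end{Lemma}

\begin{proof}
A constant map has $\Delta=\log(1/w_1)\le A$. Consider next a map whose classes have at most $\lceil n/m\rceil$ symbols each. One of the $j$ heaviest classes contains none of the $j-1$ most probable symbols. Hence
\begin{equation}\label{eq:balanced}
f(p)\dn_j\le\lceil n/m\rceil\,p\dn_j\le\lceil n/m\rceil\,w_j,
\end{equation}
and $\Delta\le R+1$.

It remains to prove the bound $\max\{V,\log k\}+O(\log\log n)$, and we may assume $k\le n$. Let $p^1,\dots,p^k$ be the dataset, and apply Lemma \ref{lem:sigma} to its sorted members to obtain $\sigma$. For each $i$, rank the symbols by non-increasing probability under $p^i$. Let $\rho(x)$ be the smallest of the $k$ ranks of $x$. If $\rho(x)\le m$, set $f(x)=\rho(x)$. Call the other symbols \emph{light}, and assign them to classes independently according to $\sigma$.

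Fix $i$, and drop it from the notation. At most $k$ symbols have $\rho(x)=j$, and each has probability at most $p\dn_j\le w_j$. The light symbols have total mass $\tau'\le\tau$, and each has probability at most $w_m$. Let $Z$ be the light mass in class $j$ divided by $w_m$. It is a sum of independent variables in $[0,1]$, with mean $\mu=\tau'\sigma_j/w_m$. For $\epsilon=1/L$ and $\lambda=L\ln(2km)$, the exponential Markov inequality gives
\[
\Pr\{Z\ge(1+\epsilon)\mu+\lambda\}\le\exp\bigl((e^\epsilon-1)\mu-\epsilon(1+\epsilon)\mu-\epsilon\lambda\bigr)\le e^{-\epsilon\lambda}=\frac1{2km}.
\]
Fix an outcome in which none of these $km$ events occurs. For each member $p$ of the dataset, we can then write $f(p)=a+a'+a''$ with non-negative vectors satisfying
\[
a_j\le kw_j,\quad |a|=1-\tau',\qquad a'_j\le(1+\epsilon)\tau'\sigma_j,\qquad a''_j\le\lambda w_j.
\]
By \eqref{eq:sort} and the log-sum inequality,
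\[
\Delta(f,p)\le\log3+D(a\Vert w)+D(a'\Vert w)+D(a''\Vert w).
\]
Here $D(a\Vert w)\le(1-\tau')\log k$ and $D(a''\Vert w)\le\log\lambda=O(\log\log n)$. For the middle term, note that $a'_j\le2\sigma_j$ and that $\sigma_j\log(\sigma_j/w_j)\ge-w_j$. Thus
\[
D(a'\Vert w)\le1+(1+\epsilon)\tau'\sum_j\sigma_j\log^+\frac{\sigma_j}{w_j}\le1+(1+\epsilon)\tau'\bigl(D(\sigma\Vert w)+1\bigr).
\]
Lemma \ref{lem:sigma} and $\tau'\log(1/\tau)\le1$ give $\tau'D(\sigma\Vert w)\le\tau'V+\log A+O(1)$. Since $\epsilon V\le1$, we conclude that
\[
\Delta(f,p)\le(1-\tau')\log k+\tau'V+O(\log\log n).\qedhere
\]
\end{proof}

The term $\log k$ is unavoidable. The idea is to make each of many symbols heavy in turn, which forces all of them into the largest class, and then to add a distribution that is spread over these symbols.

\begin{Lemma}\label{lem:arblow}
$\Gamma^*_k(n,m)\ge\min\{A,R,\log k\}-O(\log\log n)$.
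\end{Lemma}

\begin{proof}
Let $\ell=\lceil L\rceil$ and $s=\min\{m,\lfloor k/\ell\rfloor\}$. We may assume that $\ell\ge3$ and $s\ge2$, since otherwise the claim is trivial. The dataset consists of
\[
p^0=\Bigl(1-\frac1\ell\Bigr)\Un_s+\frac1\ell\Un_n
\qquad\text{and}\qquad
p^{x,\delta}=\delta\mathbf 1_x+(1-\delta)\Un_n,\quad x\in[s],\ \delta\in\Bigl\{\frac1\ell,\dots,\frac{\ell-1}\ell\Bigr\}.
\]
It has at most $k$ members. For $q=f(p)\dn$, we shall use the identity
\begin{equation}\label{eq:cross}
\Delta(f,p)=\sum_jq_j\log\frac1{p\dn_j}-H(q)+\log S.
\end{equation}

Suppose that $f$ is constant on $[s]$. Every entry of $p^0$ is at most $1/s$. Moreover, $H(f(p^0))\le1+A/\ell\le2$, and $S\ge1/2$. Hence $\Delta(f,p^0)\ge\log s-3$.

Otherwise, let $j^*$ be a class with the most symbols, and choose $x\in[s]$ with $f(x)\ne j^*$. Let $\theta$ and $\theta'\le\theta$ be the fractions of the $n$ symbols that lie in the classes $j^*$ and $f(x)$. Put
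\[
\delta_0=\frac{\theta-\theta'}{1+\theta-\theta'}\le\frac12,
\]
and let $\delta<1$ be the least multiple of $1/\ell$ that exceeds $\delta_0$. Then $\delta\ge(1-\delta)(\theta-\theta')$, so $f(x)$ is a heaviest class under $p=p^{x,\delta}$. The other classes have total mass $(1-\delta)(1-\theta')$, and $p\dn_j\le1/n$ for $j\ge2$. Separating the classes $f(x)$ and $j^*$ from the rest gives
\[
H(f(p))\le\log3+(1-\delta)(1-\theta-\theta')A.
\]
Since $S\ge1/\ell$ and $L=A+R$, identity \eqref{eq:cross} yields
\begin{align*}
\Delta(f,p)&\ge(1-\delta)\bigl(\theta A+(1-\theta')R\bigr)-\log(3\ell)\\
&\ge(1-\delta)(1+\theta-\theta')\min\{A,R\}-\log(3\ell).
\end{align*}
Now $(1-\delta_0)(1+\theta-\theta')=1$ and $\delta\le\delta_0+1/\ell$. So the last expression is at least $\min\{A,R\}-2-\log(3\ell)$. Finally, $\log s\ge\min\{A,\log k\}-\log(2\ell)$, and \eqref{eq:delta} completes the proof.
\end{proof}

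\begin{Theorem}\label{th:arb}
For all $2\le m<n$ and $2\le k<\infty$, with empty classes allowed,
\[
\Gamma^*_k(n,m)=\min\bigl\{A,\ R,\ \max\{V,\log k\}\bigr\}+O(\log\log n).
\]
The maximum of $\Gamma^*_k(n,m)$ over $m$ is given by \eqref{eq:intro}.
\end{Theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:arbup}. By Theorem \ref{th:lower} and $V\le A$, we have $\Gamma^*_k\ge\Gamma_k\ge\min\{A,R,V\}-O(\log\log n)$. The larger of this bound and that of Lemma \ref{lem:arblow} is the stated one.

For the upper bound in \eqref{eq:intro}, note that $\min\{A,R\}\le L/2$ and $V\le\gamma_\kappa B\le\gamma_kL$. For the lower bound, Corollary \ref{cor:max} gives $\gamma_kL-O(\log\log n)$, and $m=\lceil\sqrt n\rceil$ gives $\min\{L/2,\log k\}-O(\log\log n)$.
\end{proof}

\section{Other Divergences}\label{sec:6}

Other measures of closeness are suggested in \cite{Br} as a direction for further work. For $\alpha\in(0,1)\cup(1,\infty)$, consider the R\'enyi divergence
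\[
D_\alpha(q\Vert p)=\frac1{\alpha-1}\log\sum_{j=1}^mq_j^\alpha p_j^{1-\alpha}.
\]
Let $\Gamma^{(\alpha)}_k$ be defined as $\Gamma_k$, for datasets in $\cP_n$, with $D_\alpha$ replacing $D$ both in $OPT$ and in the regret. The next theorem shows that, at the worst $m$, the coefficient of $\log n$ is $0$ for $\alpha<1$ and $1/2$ for $\alpha>1$. Only at $\alpha=1$ does it depend on $k$.

\begin{Theorem}\label{th:renyi}
Let $2\le m<n$ and $2\le k\le\infty$. If $\alpha>1$, then
\[
\Gamma^{(\alpha)}_k(n,m)=\min\{\log m,\log(n/m)\}+O_\alpha(1).
\]
If $0<\alpha<1$, then
\[
\Gamma^{(\alpha)}_k(n,m)\le\frac\alpha{1-\alpha}\log\bigl(2\min\{k,1+\ln m\}\bigr).
\]
\end{Theorem}

\begin{proof}
We again have $D_\alpha(q\Vert p)=D_\alpha(q\Vert w)+\log(1/S)$, and \eqref{eq:sort} holds for $D_\alpha$. Also $0\le D_\alpha(q\Vert w)\le\log\max_j(q_j/w_j)$. With $\sigma=w$, inequality \eqref{eq:load} gives an onto map with $f(p)\le2w$. So the regret lies between $D_\alpha(f(p)\dn\Vert w)-1$ and $D_\alpha(f(p)\dn\Vert w)$.

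Let $\alpha>1$. The constant map and \eqref{eq:balanced} give the upper bound. For the lower bound, use the two distributions $\Un_n$ and $p=\frac12\mathbf 1_1+\frac12\Un_n$. If some class contains at least half of the symbols, then
\[
D_\alpha(f(\Un_n)\dn\Vert\Un_m)\ge A-\frac\alpha{\alpha-1}.
\]
Otherwise, $q=f(p)\dn$ has $q_1\le3/4$, while $w_j\le1/n$ for $j\ge2$. By convexity, $\sum_{j\ge2}q_j^\alpha\ge4^{-\alpha}m^{1-\alpha}$. Hence $D_\alpha(q\Vert w)\ge R-2\alpha/(\alpha-1)$.

Let $\alpha<1$, and put $\Lambda=\min\{k,1+\ln m\}$. There is a distribution $\sigma$ with $\sigma\ge w^i/\Lambda$ for all $i$. Indeed, if $\Lambda=k$, take the average of the $w^i$. Otherwise, take $\sigma_j$ proportional to $1/j$ and use $w^i_j\le1/j$.

Run steps 2 and 3, minimizing $(N_j+1)/\sigma_j$ instead of $N_j/\sigma_j$ (Jefferson's method \cite{BY}). This maintains $N_{j'}/\sigma_{j'}\le(N_j+1)/\sigma_j$ for all $j,j'$. After $s$ iterations, some $j'$ has $N_{j'}/\sigma_{j'}\ge s$. Therefore $N_j(s)\ge s\sigma_j-1$ for all $j$. For each member $p$ of the dataset, the identity in \eqref{eq:abel} now gives
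\[
f(p)_j\ge p_j+\tau\sigma_j-p_{m+1}\ge\tau\sigma_j.
\]
Also $f(p)_j\ge Sw_j$. Thus $f(p)\ge w/(2\Lambda)$, and so $D_\alpha(f(p)\Vert w)\le\frac\alpha{1-\alpha}\log(2\Lambda)$.
\end{proof}

\section{Concluding Remarks}

We have shown that the one-bit guarantee of \cite{Br} depends on choosing the classes separately for each distribution. Two equally ranked distributions can force a regret of $(\frac14-o(1))\log n$ on any common map. On the other hand, one map that depends only on the ranking keeps the regret below $\frac1e\log n+O(1)$ for all distributions with that ranking.

Three questions remain open. The first is to reduce the error term of Theorem \ref{th:arb} to a constant. The second is to determine $\Gamma^*_k$ when empty classes are forbidden; the lower bounds still apply, but the upper bounds of Lemma \ref{lem:arbup} use maps that need not be onto. Finally, our results concern the worst dataset, and it would be interesting to know how well the best common aggregation of a \emph{given} dataset can be approximated in polynomial time.

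\end{document}
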